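# A Linear Law for Resilience in Finite-State and Noisy Bounded Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resilient system repairs each violation of a requirement within time $\alpha$ (*recoverability*) and then meets the requirement for time $\beta$ (*durability*). Chen, Lin, Smolka and Paoletti formalized this in Signal Temporal Logic (STL), keeping the two quantities as separate objectives. We determine the shape of the best trade-off that a controller can guarantee against worst-case disturbances.

Let $\alpha^*(\beta)$ be the least achievable recovery bound. Take any finite-state plant, with state or output feedback, and any specification whose resiliency atoms occur unnegated. Then either large durabilities are unachievable or $\alpha^*(\beta)=\rho\beta+O(1)$. With several time bounds, the achievable region lies within bounded distance of a cone. Both facts follow from a rescaling theorem for finite-state plants that covers all of discrete-time STL.

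For arbitrary dynamics on a bounded subset of $\mathbb R^n$ with adversarial noise of radius $\varepsilon$, the same alternative holds with error $o(\beta)$ for all but countably many $\varepsilon$. Finally, we treat stabilizable linear plants with compact convex constraints and convex requirements, under a margin condition and with recovery declared by the controller. There the long-run rate $\rho$ is a circular chromatic number minus one, and a periodic schedule attains it.

## 1 Introduction

A Cyber-Physical System (CPS) that cannot avoid all violations should at least end them quickly and keep them far apart. Chen et al. [7] express this by the atom $R_{\alpha,\beta}(\varphi)$: the requirement $\varphi$ is restored within time $\alpha$ and then holds for time $\beta$. The two goals compete. Suppose that $k$ machines share a supply that can power only one of them at a time. If each must run for $\beta$ steps once started, then some machine waits $(k-1)\beta$ steps.

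Because of such conflicts, the semantics of [7] retains a Pareto set of recoverability-durability pairs. Their later work [8] computes this set for one recovery episode of an undisturbed linear system over a finite horizon. A designer also needs to know how much recovery time additional durability costs when violations recur and disturbances are adversarial. One might expect the answer to be logarithmic for one plant, quadratic for another and irregular for a third. We show that for broad classes of plants only linear growth is possible.

*Our Contributions.* All results concern discrete time and worst-case guarantees. Results 2 and 3 assume that resiliency atoms occur unnegated.

1. **Rescaling (Theorem 1).** If an STL formula is realizable on a finite-state plant, it remains so when all time bounds are multiplied by any $\lambda>0$ and then loosened by $4N\max(1,\lambda)$. The constant $N$ does not depend on the time bounds. Under full observation it is linear in the number of states.
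2. **The linear law (Theorem 2).** On a finite-state plant, either no durability above $4N$ is achievable or $|\alpha^*(\beta)-\rho\beta|\le4N(1+\rho)$ for all $\beta$. With any number of bounds, the achievable region is within distance $4N$ of a cone.
3. **Nonlinear plants (Theorem 3).** On a bounded state space with adversarial noise, the alternative holds with error $o(\beta)$ at all but countably many noise levels. The dynamics need not be continuous. Exceptional levels do occur.
4. **Linear plants (Theorem 4).** For stabilizable linear plants with convex constraints and requirements, we find $\rho$ exactly. This result assumes compact constraints, a margin condition, and that the controller declares when a requirement is restored.

## 2 Preliminaries

We treat the predicates of STL [15] as a finite set $AP$ of propositions. A *trace* is a sequence $w\in(2^{AP})^\omega$. Formulas are in negation normal form:

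$$\psi::=p\mid\neg p\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi\mid\psi\,\mathbf W\,\psi\mid\mathbf F_I\psi\mid\mathbf G_I\psi .$$

Here $\mathbf X,\mathbf U,\mathbf W$ are next, until and weak until, and $I\subseteq[0,\infty)$ is an interval. The formula $\mathbf F_I\psi$ (resp. $\mathbf G_I\psi$) holds at $t$ if $\psi$ holds at some (resp. every) integer $t'$ with $t'-t\in I$. We omit $I=[0,\infty)$. The *size* of a formula is the number of nodes in its syntax tree, so it does not depend on the intervals.

This grammar captures all of discrete-time STL. Negations can be pushed inward, and for integers $a\le b$,

$$\varphi_1\mathbf U_{[a,b]}\varphi_2\equiv\mathbf G_{[0,a)}\varphi_1\wedge\mathbf G_{[0,a]}(\varphi_1\mathbf U\varphi_2)\wedge\mathbf F_{[a,b]}\varphi_2 .$$

The resiliency atom $\neg\varphi\,\mathbf U_{[0,\alpha]}\mathbf G_{[0,\beta)}\varphi$ of [7], where $\beta>0$, is equivalent to

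$$R_{\alpha,\beta}(\varphi)=\mathbf F_{[0,\alpha]}\varphi\ \wedge\ \big(\neg\varphi\,\mathbf U\,(\varphi\wedge\mathbf G_{[0,\beta)}\varphi)\big).$$

A *plant* has nonempty sets $X$ of states, $D$ of disturbances and $U$ of inputs, an initial state $x_0$, and maps $h,\ell,f$. At step $t$ a disturbance $d_t$ occurs. The controller observes $y_t=h(x_t,d_t)$ and chooses $u_t$ as a function of $y_0,\dots,y_t$. The plant emits the letter $\ell(x_t,d_t,u_t)\subseteq AP$ and moves to $x_{t+1}=f(x_t,d_t,u_t)$.

The plant is *finite-state* if $X$ is finite; $D$ and $U$ may still be infinite. It is *fully observed* if $h(x,d)$ and $u$ determine $\ell(x,d,u)$ and $f(x,d,u)$. A formula is *realizable* if some controller makes it true at time $0$ for every disturbance sequence.

For a finite-state plant and a formula size $s$, put $c_s=2^{4s\,2^{4s}}$ and

$$N=\begin{cases}c_s|X|+1&\text{if the plant is fully observed,}\\ 2^{c_s|X|^2}&\text{otherwise.}\end{cases}$$

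## 3 Trading Recoverability for Durability

### 3.1 Resiliency Templates

**Definition 1 (Template and front).** A *template* $\psi(\alpha,\beta)$ is a formula whose timed operators are $\mathbf F$, $\mathbf G$, $\mathbf F_{[0,\alpha_i]}$ and $\mathbf G_{[0,\beta_j)}$, where $\alpha$ and $\beta$ are vectors of parameters. Its *achievable region* $\mathcal V$ is the set of nonnegative real $(\alpha,\beta)$ for which it is realizable. When $\alpha$ and $\beta$ are scalars, its *front* is

$$\alpha^*(\beta)=\min\{\alpha:(\alpha,\beta)\in\mathcal V\}\in\mathbb N\cup\{\infty\}.$$

Fixed time bounds can be unfolded with $\mathbf X$. Templates therefore include every combination of unnegated atoms $R_{\alpha,\beta}(\varphi)$ over fixed STL formulas $\varphi$. They also allow parametric operators to be nested. The front is nondecreasing.

**Remark 1 (Relation to resilience satisfaction values).** The template $\mathbf G(\varphi\vee R_{\alpha,\beta}(\varphi))$ asks for resilience after every violation. In [7], each violation receives a pair of margins relative to $(\alpha,\beta)$. A controller can guarantee margins of at least $(r,r')$ exactly when $(\alpha-r,\beta+r')\in\mathcal V$. Up to translation and reflection, $\alpha^*$ is thus the Pareto front of guaranteed margins.

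### 3.2 Rescaling Time Bounds

**Definition 2 (Rescaled formula).** Let $\lambda,\delta>0$, and write $I^c=[0,\infty)\setminus I$ and $\operatorname{dist}(\cdot,\emptyset)=\infty$. We obtain $\psi^{\lambda,\delta}$ from $\psi$ by replacing the interval $I$

- of each $\mathbf F_I$ by $\{t\ge0:\operatorname{dist}(t,\lambda I)<\delta\}$, and
- of each $\mathbf G_I$ by $\{t\ge0:\operatorname{dist}(t,\lambda I^c)\ge\delta\}$.

For example, $\mathbf F_{[0,\alpha]}$ becomes $\mathbf F_{[0,\lambda\alpha+\delta)}$, and $\mathbf G_{[0,\beta)}$ becomes $\mathbf G_{[0,\lambda\beta-\delta]}$. The operators $\mathbf F$, $\mathbf G$ and $\mathbf X$ are unchanged.

The plant cannot be sped up or slowed down, so a controller for $\psi$ does not directly give one for $\psi^{\lambda,\delta}$. We instead cut time into blocks and change the length of each block while preserving everything that the formula can detect.

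**Definition 3 (Blocks).** A *partition* is a sequence of integers $0=t_0<t_1<\cdots$. Its $j$-th *block* is $[t_j,t_{j+1})$. It is an *$L$-partition* if $jL\le t_j<(j+1)L$ for all $j$.

A *block formula* has operators $\mathbf F_M,\mathbf G_M$ with $M\subseteq\mathbb N$ in place of $\mathbf F_I,\mathbf G_I$. At a time $t$ in block $j$, these quantify over the times $t'\ge t$ in the blocks $j+m$ with $m\in M$.

The block formula $\psi_L$ is obtained from $\psi$ by taking $M=\{m:\operatorname{dist}(mL,I)<2L\}$ for each $\mathbf F_I$, and $M=\{m:\operatorname{dist}(mL,I^c)\ge2L\}$ for each $\mathbf G_I$.

**Lemma 1.** *If a trace satisfies $\psi$, it satisfies $\psi_L$ under every $L$-partition. If it satisfies $\psi_L$ under some $\lambda L$-partition, it satisfies $\psi^{\lambda,4\lambda L}$.*

A block formula can extract only a bounded amount of information from each block, whatever the sets $M$ are.

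**Lemma 2.** *For a block formula of size $s$, there is a homomorphism from finite words to a monoid $\mathcal T$ with $|\mathcal T|\le c_s$ that has the following property. Call the image of a word its* type. *Then satisfaction at time $0$ depends only on the sequence of types of the blocks.*

A *partitioning controller* also decides after each step, from its observations, whether to end the current block. It must end infinitely many blocks in every run. Once blocks are long enough, their length no longer matters.

**Lemma 3.** *Suppose that, on a finite-state plant, a partitioning controller enforces a block formula of size $s$ using only blocks of length at least $N-1$. Then for every real $L'\ge N$, some partitioning controller enforces it using only $L'$-partitions.*

Appendix A proves the lemmas. Together they give the rescaling theorem.

**Theorem 1 (Rescaling).** *Let $\psi$ be realizable on a finite-state plant. Then for every $\lambda>0$, the formula $\psi^{\lambda,\delta}$ with $\delta=4N\max(1,\lambda)$ is realizable on the same plant.*

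### 3.3 The Linear Law

We apply Theorem 1 in both directions. Stretching bounds the asymptotic slope in terms of any one point of the front. Shrinking bounds each point in terms of that slope.

**Theorem 2 (Linear law).** *Fix a finite-state plant and a template.*

1. *If $\mathcal V\ne\emptyset$, then $\mathcal V$ is within Hausdorff distance $4N$, in the maximum norm, of a cone (a set closed under positive scaling).*
2. *For scalar $\alpha$ and $\beta$, either $\alpha^*(\beta)=\infty$ for all $\beta>4N$, or there is a real $\rho\ge0$ such that*
$$|\alpha^*(\beta)-\rho\beta|\le4N(1+\rho)\qquad\text{for all }\beta\ge0 .$$

We call $\rho$ the *exchange rate*. The theorem excludes fronts that grow like $\log\beta$, $\sqrt\beta$ or $\beta^2$, and even like $\beta+\log\beta$. All theorems are proved in Appendix B.

**Remark 2 (Size of the error).** Under full observation, the linear dependence on $|X|$ is optimal. A plant that keeps $p$ false for $|X|-1$ steps and true thereafter has $\rho=0$ and $\alpha^*(\beta)=|X|-1$ for the template $R_{\alpha,\beta}(p)$.

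**Corollary 1.** *Let $X$, $D$ and $U$ be finite.*

1. *One can decide which alternative of Theorem 2(2) holds, and in the second compute $\rho$ to any precision.*
2. *Fix positive integers $s,q$. Let the plant be fully observed, and let $\psi$ have size $s$, with finite interval endpoints that are integers at most $T$. Put $\delta=4\max(N,T/q)$. In time polynomial in the plant size and $\log T$, one can establish either that $\psi$ is unrealizable or that $\psi^{1,\delta}$ is realizable.*

The proof is in Appendix C.

### 3.4 Nonlinear Plants with Noise

Now let $X\subseteq\mathbb R^n$ be bounded, with $h,\ell,f$ arbitrary. At *noise level* $\varepsilon$, the environment begins each step by replacing $x_t$ with any $\tilde x_t\in X$ such that $\|\tilde x_t-x_t\|\le\varepsilon$. The maps $h,\ell,f$ are then evaluated at $\tilde x_t$. This is again a plant, whose disturbance includes the choice of $\tilde x_t$.

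Fix a template with scalar parameters, and let $\alpha^*_\varepsilon$ be its front at level $\varepsilon$. Let $\varepsilon_*\in[0,\infty]$ be the supremum of the levels at which $\alpha^*_\varepsilon$ is everywhere finite, or $0$ if there are none. Above $\varepsilon_*$, large durabilities are unachievable.

**Theorem 3 (Noisy bounded plants).** *There is a nondecreasing function $\rho:(0,\varepsilon_*)\to[0,\infty)$ such that, as $\beta\to\infty$, the difference $\alpha^*_\varepsilon(\beta)-\rho(\varepsilon)\beta$ is*

1. *$o(\beta)$ for all but countably many $\varepsilon\in(0,\varepsilon_*)$;*
2. *$O(\beta^{n/(n+1)})$ for almost every $\varepsilon\in(0,\varepsilon_*)$, if the plant is fully observed;*
3. *$O(1)$ whenever $\rho$ is constant near $\varepsilon$.*

**Example 1 (An exceptional level).** Let $X=[-1,1]$, $x_0=0$ and $x^+=\max(x,0)$, with

$$f(x,\mathit{run})=\min(2x^+,1)-1,\qquad f(x,\mathit{repair})=\frac{x^+}{1+x^+}-1 .$$

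Let $p$ hold when the input is *run* and $x<1$. Consider $\mathbf G(p\vee R_{\alpha,\beta}(p))$ at $\varepsilon=1$, with $\beta$ a positive integer.

If the noise always adds $1$, then $p$ fails at time $0$ and $\tilde x_t\ge1/(t+1)$. A durable recovery at time $t$ then needs $2^{\beta-1}<t+1$. Conversely, alternating $2^{\beta-1}$ repair steps with $\beta$ run steps works against all noise. So $\alpha_1^*(\beta)=2^{\beta-1}$, although the dynamics are Lipschitz.

## 4 Case Study: Linear Plants with Convex Requirements

Consider the plant $x_{t+1}=Ax_t+Bu_t+d_t$ with $d_t\in D$, where the controller observes $x_t$. The proposition $\mathit{safe}$ says that $(x_t,u_t)\in C$. There are $k\ge1$ requirements $x\in S_i$.

The controller has one flag per requirement, and $p_i$ holds when $x_t\in S_i$ and flag $i$ is raised. Thus a brief passage through $S_i$ need not count as a recovery. With $\mathit{res}=\bigwedge_i(p_i\vee R_{\alpha,\beta}(p_i))$, we study

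$$\psi_{\rm long}=\mathbf G\,\mathit{safe}\wedge\mathbf{FG}\,\mathit{res},\qquad\psi_{\rm start}=\mathbf G\,\mathit{safe}\wedge\mathbf G\,\mathit{res}.$$

**Definition 4 (Sustainable sets).** For $J\subseteq\{1,\dots,k\}$, let $C_J=\{(x,u)\in C:x\in S_i\text{ for all }i\in J\}$. The set $J$ is *sustainable* if, from some initial state, some controller keeps $(x_t,u_t)$ in $C_J$ forever under all disturbances. It is sustainable *with margin* if a ball of fixed positive radius around $(x_t,u_t)$ can be kept in $C_J$. We write $\Delta$ for the family of sustainable sets.

We assume the following.

- **(A1)** The pair $(A,B)$ is stabilizable, $C$ is compact and convex, and each $S_i$ is closed and convex.
- **(A2)** Every singleton is sustainable, and every sustainable set is sustainable with margin. The empty set is sustainable with margin from $x_0$.

**Definition 5 (Chromatic numbers).** Let $\chi(\Delta)$ be the least number of sustainable sets that cover $\{1,\dots,k\}$. An *$r$-arrangement* places $k$ half-open arcs $[s_i,s_i+1)$ on a circle of circumference $r\ge1$, so that the arcs containing any given point form a sustainable set. Let $\chi_c(\Delta)$ be the infimum of the $r$ for which an $r$-arrangement exists.

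If $\Delta$ consists of the independent sets of a graph, these are its chromatic number and its circular chromatic number [18].

**Lemma 4.** *The infimum $\chi_c(\Delta)$ is attained, and it is a fraction with numerator at most $k$.*

The next lemma says that, up to a fixed delay, the plant can follow every schedule of sustainable sets and no other schedule.

**Lemma 5.** *Under (A1) and (A2), every sufficiently large integer $m$ has both of the following properties.*

1. *Every controller enforcing $\mathbf G\,\mathit{safe}$ has a run in which no unsustainable set of requirements holds for $m$ consecutive steps.*
2. *For every sequence $J_0,J_1,\ldots\in\Delta$, some controller enforces $\mathbf G\,\mathit{safe}$ and ensures $x_t\in S_i$ whenever $t\ge m$ and $i\in J_{t-m}\cap\dots\cap J_{t-1}$.*

**Theorem 4 (Exchange rate of a linear plant).** *Assume (A1) and (A2). The front of $\psi_{\rm long}$ is*

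$$\alpha^*(\beta)=(\chi_c(\Delta)-1)\,\beta+O(1).$$

*If $x_0$ lies in no $S_i$, the front of $\psi_{\rm start}$ is $(\chi(\Delta)-1)\beta+O(1)$. In both cases a periodic schedule of flags attains the front up to an additive constant.*

**Example 2 (A ring of heaters).** Five rooms obey $x^i_{t+1}=(x^i_t+u^i_t)/2+d^i_t$, with $|d^i_t|\le0.1$ and $x_0=0$. The constraints are $|x^i|\le10$, $u^i\ge-1$ and $u^i+u^{i+1}\le3$, with indices modulo $5$. Room $i$ requires $x^i\ge2$.

Two adjacent rooms are not sustainable. Any set of nonadjacent rooms is sustainable with margin, using input $2.5$ in those rooms and $0$ elsewhere. The five-cycle has $\chi=3$ and $\chi_c=5/2$. So a unit of durability costs $2$ units of recovery time from a cold start, and $3/2$ in the long run.

## 5 Related Work

The atoms and their Pareto semantics are due to Chen et al. [7], and [8] optimizes one atom by mixed-integer programming. Ait Si et al. [1] study a different trade-off, between tolerated disturbance and control effort. In finite games, Huang et al. [11] and Ehlers and Topcu [9] optimize tolerance to bursts of faults. Parametric STL [3] describes the parameter values satisfied by given signals, whereas $\mathcal V$ quantifies over controllers and disturbances.

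The closest work concerns parametric LTL, which is essentially our language of templates. Alur et al. [2] introduced it, and showed that model checking becomes undecidable if one parameter may bound both kinds of operator. Kupferman, Piterman and Vardi [12] solved realizability for bounded eventualities. Zimmermann [20] decided emptiness, finiteness and universality of the set of winning valuations, and optimized the bounds when they are all of one kind. Tentrup et al. [17] approximate the optimal eventuality bound within a factor of two. Heim and Dimitrova [10] handle large fixed bounds symbolically. To our knowledge, none of this work determines how an upper bound trades against a lower bound.

Our blocks descend from the alternating-color technique of [12], and our types from Büchi's congruence method [6]. That technique replaces a deadline by "within two blocks", which loses a factor of two. Lemmas 2 and 3 allow arbitrarily many blocks per interval with a constant independent of their number, which makes the loss additive. For eventualities alone, letting $\lambda\to0$ in Theorem 1 recovers the known form of bound [12,20]: linear in a fully observed plant and doubly exponential in the formula.

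The idea of placing a finite system between two noise levels is Liu's [14], who used it for robust decidability with locally Lipschitz dynamics. Lemma 5 uses the invariant-set iteration of Bertsekas [5] and convex interpolation of controllers, as in [4]. Lemma 4 adapts a standard fact about graphs [18]. Yeh and Zhu [19] relate the circular chromatic number to fair scheduling on conflict graphs. Theorem 4 establishes such a relation for disturbed linear dynamics, with a lower bound against all controllers.

## 6 Conclusion

On a finite-state plant that can achieve every durability, one exchange rate describes the whole recoverability-durability front up to a constant. The same holds asymptotically for bounded nonlinear plants at all but countably many noise levels. For the linear plants of Section 4, the rate depends only on which requirements can be sustained together.

Several questions remain open. We do not know whether the exponent $n/(n+1)$ in Theorem 3 is optimal. Without flags, our proof of Theorem 4 gives only the lower bounds. Guarantees that hold with a prescribed probability would need a separate theory.

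## References

1. Y. Ait Si, R. Das, N. Monir, S. Soudjani, P. Jagtap, A. Saoud. Resilient and effort-optimal controller synthesis under temporal logic specifications. arXiv:2604.10680, 2026.
2. R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for "model measuring". ACM Trans. Comput. Logic 2(3), 2001.
3. E. Asarin, A. Donzé, O. Maler, D. Nickovic. Parametric identification of temporal properties. RV 2011.
4. M. Bacic, M. Cannon, Y. I. Lee, B. Kouvaritakis. General interpolation in MPC and its advantages. IEEE Trans. Autom. Control 48(6), 2003.
5. D. P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. IEEE Trans. Autom. Control 17(5), 1972.
6. J. R. Büchi. On a decision method in restricted second order arithmetic. Logic, Methodology and Philosophy of Science, 1962.
7. H. Chen, S. Lin, S. A. Smolka, N. Paoletti. An STL-based formulation of resilience in cyber-physical systems. FORMATS 2022. arXiv:2205.03961.
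8. H. Chen, S. A. Smolka, N. Paoletti, S. Lin. An STL-based approach to resilient control for cyber-physical systems. HSCC 2023. arXiv:2211.02794.
9. R. Ehlers, U. Topcu. Resilience to intermittent assumption violations in reactive synthesis. HSCC 2014.
10. P. Heim, R. Dimitrova. Taming large bounds in synthesis from bounded-liveness specifications. TACAS 2023. arXiv:2301.10032.
11. C.-H. Huang, D. Peled, S. Schewe, F. Wang. Rapid recovery for systems with scarce faults. arXiv:1210.2449, 2012.
12. O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. Formal Methods Syst. Des. 34(2), 2009.
13. O. Kupferman, M. Y. Vardi. Synthesis with incomplete information. Advances in Temporal Logic, 2000.
14. J. Liu. Robust abstractions for control synthesis: robustness equals realizability for linear-time properties. arXiv:1803.01387, 2018.
15. O. Maler, D. Nickovic. Monitoring temporal properties of continuous signals. FORMATS/FTRTFT 2004.
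16. A. Pnueli, R. Rosner. On the synthesis of a reactive module. POPL 1989.
17. L. Tentrup, A. Weinert, M. Zimmermann. Approximating optimal bounds in Prompt-LTL realizability in doubly-exponential time. arXiv:1511.09450, 2015.
18. A. Vince. Star chromatic number. J. Graph Theory 12(4), 1988.
19. H.-G. Yeh, X. Zhu. Resource-sharing system scheduling and circular chromatic number. Theor. Comput. Sci. 332, 2005.
20. M. Zimmermann. Optimal bounds in parametric LTL games. Theor. Comput. Sci. 493, 2013.

## A Proof of Lemmas

**Proof of Lemma 1.** Block $j$ of an $L$-partition lies in $[jL,(j+2)L)$. So times $t\le t'$ in blocks $j$ and $j+m$ satisfy

$$|t'-t-mL|<2L .$$

All operators are monotone. By structural induction, it suffices to compare the ranges of the timed operators.

Under an $L$-partition, consider first $\mathbf F_I$: if $t'-t\in I$, then $m\in M$. For $\mathbf G_I$, if $m\in M$, then $t'-t\notin I^c$, so $t'-t\in I$. This proves the first claim.

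Under a $\lambda L$-partition, $|t'-t-m\lambda L|<2\lambda L$. For $\mathbf F_I$, if $m\in M$, then $\operatorname{dist}(t'-t,\lambda I)<4\lambda L$. For $\mathbf G_I$, if $\operatorname{dist}(t'-t,\lambda I^c)\ge4\lambda L$, then $m\in M$. This proves the second claim. ∎

**Proof of Lemma 2.** For a time $t$ in block $j$, the *summary* $\sigma_t$ holds the following bits for each node $\varphi$ of the syntax tree.

- $\mathit{now}(\varphi)$ records whether $\varphi$ holds at $t$.
- $\mathit{some}(\varphi)$ and $\mathit{all}(\varphi)$ record whether $\varphi$ holds somewhere, resp. everywhere, in $[t,t_{j+1})$.
- For $\varphi=\mathbf F_M\varphi_1$ (resp. $\mathbf G_M\varphi_1$), $\mathit{far}(\varphi)$ records whether $\varphi_1$ holds somewhere (resp. everywhere) in the union of the blocks $j+m$ with $m\in M\setminus\{0\}$.

The *boundary summary* $e_j$ has the *now* bits of $\sigma_{t_{j+1}}$ and the *far* bits of block $j$. Its *some* bits are false and its *all* bits are true.

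Let primes refer to $\sigma_{t+1}$, or to $e_j$ if $t$ is the last time in its block. Then $\sigma_t$ is computed from the leaves upward. Literals are read from the letter at $t$, and Boolean nodes are immediate. The other rules are

$$\begin{aligned}
\mathit{now}(\mathbf X\varphi_1)&=\mathit{now}'(\varphi_1),\\
\mathit{now}(\varphi)&=\mathit{now}(\varphi_2)\vee(\mathit{now}(\varphi_1)\wedge\mathit{now}'(\varphi))&&\text{for }\varphi=\varphi_1\mathbf U\varphi_2\text{ or }\varphi_1\mathbf W\varphi_2,\\
\mathit{now}(\varphi)&=\mathit{far}'(\varphi)\vee(0\in M\wedge\mathit{some}(\varphi_1))&&\text{for }\varphi=\mathbf F_M\varphi_1,\\
\mathit{now}(\varphi)&=\mathit{far}'(\varphi)\wedge(0\notin M\vee\mathit{all}(\varphi_1))&&\text{for }\varphi=\mathbf G_M\varphi_1,
\end{aligned}$$

together with $\mathit{some}=\mathit{now}\vee\mathit{some}'$, $\mathit{all}=\mathit{now}\wedge\mathit{all}'$ and $\mathit{far}=\mathit{far}'$.

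Each letter $a$ thus defines a map $g_a$ on a set of at most $2^{4s}$ bit vectors. Let $\mathcal T$ be the monoid of all maps on this set, so $|\mathcal T|\le c_s$. Give the word $a_1\cdots a_l$ the type $g_{a_1}\circ\dots\circ g_{a_l}$. If block $j$ has type $\tau_j$, then $\sigma_{t_j}=\tau_j(e_j)$.

We show by induction on $\varphi$ that the sequence $(\tau_j)$ determines the bits of $\varphi$ in every $e_j$ and $\sigma_{t_j}$. The bits of $\varphi$ in $\tau_j(e)$ depend only on the bits of $\varphi$ and its descendants in $e$. The bits of the descendants are known by induction. So is $\mathit{far}(\varphi)$ in $e_j$, which is read from the child's *some* or *all* bits in the summaries $\sigma_{t_{j+m}}$. The only unknown input is $\mathit{now}(\varphi)$ in $e_j$.

If $\varphi$ is not a $\mathbf U$ or $\mathbf W$ node, this input does not affect the bits of $\varphi$. We obtain these bits in every $\sigma_{t_j}$, and hence in every $e_j$.

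Otherwise, $\tau_j$ and the known bits determine the map from this input to $\mathit{now}(\varphi)$ at $t_j$. The map is the identity if $\varphi_1\wedge\neg\varphi_2$ holds throughout block $j$, and is constant otherwise. The truth value of $\varphi$ at $t_j$ is the value of the first constant map from block $j$ onward. If there is none, the value is false for $\mathbf U$ and true for $\mathbf W$. This determines the missing input for every $j$, and with it all bits of $\varphi$. ∎

**Proof of Lemma 3.** Let $\kappa$ be the given controller, and take types from Lemma 2.

*Positions.* Suppose a block starts with the state known to lie in $\Gamma\subseteq X$. The *position* is the set of triples $(x,\tau,x')$ with $x\in\Gamma$ such that some disturbance sequence, consistent with the block's observations and inputs so far, leads from $x$ to $x'$ and emits a word of type $\tau$. It starts as $z_0=\{(x,1,x):x\in\Gamma\}$ and is updated by

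$$z\cdot(y,u)=\{(x,\ \tau\circ g_{\ell(x',d,u)},\ f(x',d,u)):(x,\tau,x')\in z,\ d\in D,\ h(x',d)=y\}.$$

Call $y$ *possible* at $z$ if this set is nonempty, a condition that does not depend on $u$. The first block has $\Gamma=\{x_0\}$. Each later block takes for $\Gamma$ the last components of the preceding block's final position. The possible observations are then exactly those that can follow the history.

For fixed $\Gamma$, at most $N-1$ positions are reachable. In general they are nonempty subsets of $X\times\mathcal T\times X$. Under full observation they are singletons with a fixed first component. For a set $Z$ of reachable positions, let $\mathrm{Pre}(Z)$ consist of the reachable $z$ such that every possible $y$ admits a $u$ with $z\cdot(y,u)\in Z$.

*One block.* The new controller maintains a *simulated history* consistent with $\kappa$. It has as many blocks as the actual history, and corresponding blocks have equal final positions. Suppose $j$ blocks are complete and $jL'\le t_j<(j+1)L'$. Both histories then start their next block at the same position $z_0$.

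Let $Y$ be the set of positions at which $\kappa$ can end the next simulated block. Define

$$Y_0=Y,\quad Y_{i+1}=Y_i\cup\mathrm{Pre}(Y_i),\qquad H_0=Y_{N-1},\quad H_{i+1}=H_0\cap\mathrm{Pre}(H_i).$$

The first sequence increases and the second decreases. Both are constant from index $N-1$ onward.

Every position that can occur in the next simulated block lies in $H_0$. Otherwise, since $\mathrm{Pre}(H_0)\subseteq H_0$, the environment could choose possible observations that keep the position outside $H_0\supseteq Y$ forever. As $X$ is finite, König's lemma gives a run with these observations. In that run $\kappa$ never ends the block, a contradiction.

The simulated block lasts at least $N-1$ steps. By induction on $i$, its position after $N-1-i$ steps always lies in $H_i$. Hence $z_0\in H_{N-1}\subseteq\mathrm{Pre}(H_{N-1})$.

The new controller keeps the actual position in $H_{N-1}$ until time $\lceil(j+1)L'\rceil>t_j$. Since $H_{N-1}\subseteq Y_{N-1}$, it can then force the position into $Y$ within $N-1$ steps. It ends the block there, so

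$$(j+1)L'\le t_{j+1}<(j+1)L'+N\le(j+2)L'.$$

It then extends the simulated history by a block that $\kappa$ ends at the same position. Such a block exists by the definition of $Y$.

*Correctness.* Take an actual run, with block types $\tau_j$. The triple $(x_{t_j},\tau_j,x_{t_{j+1}})$ belongs to the final position of actual block $j$, and hence to that of simulated block $j$. So some run segment consistent with simulated block $j$ leads from $x_{t_j}$ to $x_{t_{j+1}}$ and has type $\tau_j$. These segments concatenate to a run of $\kappa$, which satisfies the block formula. By Lemma 2, so does the actual run. ∎

**Proof of Lemma 4.** Disjoint arcs give a $k$-arrangement. Take $r_l$-arrangements with $r_l\to r=\chi_c(\Delta)$, and pass to a subsequence along which the starting points converge. If some limiting arcs share a point, they share a point of their open arcs. They therefore share a point in the $r_l$-arrangement for large $l$. Since $\Delta$ is closed under subsets, the limit is an $r$-arrangement.

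The second claim is clear for $r=1$, so let $r>1$. Draw an arrow $i\to j$ when arc $j$ starts where arc $i$ ends. Suppose there is no directed cycle, and renumber the arcs so that arrows increase the index. For a small $\eta>0$, shift arc $i$ forward by $i\eta$ and lengthen it by $\eta/2$.

Near an old endpoint, no arc that ended there now meets an arc that started there. So the arcs through any nearby point all previously covered a point just before that endpoint, or all covered a point just after it. Away from the old endpoints nothing changes. Rescaling gives an arrangement of circumference $r/(1+\eta/2)$, a contradiction.

Hence there is a cycle of $a\le k$ arrows. It winds around the circle an integer number $b\ge1$ of times, so $r=a/b$. ∎

**Proof of Lemma 5.** (1) For $J\notin\Delta$, let $V_0$ be the whole state space and put

$$V_{l+1}=\{x:\exists u\ \text{with}\ (x,u)\in C_J\ \text{and}\ Ax+Bu+D\subseteq V_l\}.$$

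These sets decrease and are compact for $l\ge1$. Suppose none is empty, so that their intersection $V$ is nonempty. For $x\in V$, the sets of witnessing inputs are nested, compact and nonempty. Hence some $u$ satisfies $(x,u)\in C_J$ and $Ax+Bu+D\subseteq V$. This makes $J$ sustainable, a contradiction.

So there is one $l$ such that $V_l=\emptyset$ for every $J\notin\Delta$. From any state, the environment can then force $(x_t,u_t)\notin C_J$ at one of the next $l$ steps. Let it do so for each unsustainable set in turn, spending $l$ steps on each, and repeat forever. Every window of $(2^k+1)l$ steps contains a complete turn for each such set. Since $(x_t,u_t)\in C$ throughout, the claim follows.

(2) The controller recovers $d_{t-1}$ from $x_t$. For each $J\in\Delta$ it simulates a copy $(x^J_t,u^J_t)$ of the plant under these disturbances. The copy uses an initial state and a controller that sustain $J$ with a common margin $\eta>0$. The copy for $J=\emptyset$ starts at $x_0$.

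Put $J_t=\emptyset$ for $t<0$. Let $\mu_J(t)$ be the fraction of the times $t-m,\dots,t-1$ at which the schedule equals $J$. Choose $K$ so that $A+BK$ has spectral radius below $1$, and set

$$(\bar x_t,\bar u_t)=\sum_J\mu_J(t)(x_t^J,u_t^J),\qquad e_t=x_t-\bar x_t,\qquad u_t=\bar u_t+Ke_t .$$

Then $e_0=0$. Because the weights sum to $1$, the disturbances cancel:

$$e_{t+1}=(A+BK)e_t+\sum_J\big(\mu_J(t)-\mu_J(t+1)\big)x^J_{t+1}.$$

The copies stay in the compact set $C$, and the weights change by at most $2/m$ in total per step. Hence $\|e_t\|=O(1/m)$, uniformly in time, schedule and disturbances. For large $m$, the pair $(x_t,u_t)$ is within $\eta$ of $(\bar x_t,\bar u_t)$.

By convexity, the $\eta$-ball around $(\bar x_t,\bar u_t)$ lies in $C$. It lies in $C_{\{i\}}$ whenever every $J$ of positive weight contains $i$. ∎

## B Proof of Theorems

**Proof of Theorem 1.** Put $L=N\max(1,1/\lambda)$ and $L'=\lambda L=N\max(1,\lambda)$. Let a controller for $\psi$ end its blocks at the times $\lceil jL\rceil$. This gives an $L$-partition whose blocks are longer than $L-1\ge N-1$.

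By Lemma 1, this controller enforces $\psi_L$, which has the same size as $\psi$. By Lemma 3, another controller enforces $\psi_L$ using $L'$-partitions. By Lemma 1 again, that controller enforces $\psi^{\lambda,4L'}$. ∎

**Proof of Theorem 2.** For $v=(\alpha,\beta)$, write $v^{+\delta}=(\alpha+\delta,\max(\beta-\delta,0))$, coordinatewise. Theorem 1 and monotonicity give

$$v\in\mathcal V\ \Longrightarrow\ \begin{cases}\lambda\,(v^{+4N})\in\mathcal V&\text{for }\lambda\ge1,\\ (\lambda v)^{+4N}\in\mathcal V&\text{for }0<\lambda\le1.\end{cases}\tag{1}$$

(1) Let $\mathcal K=\{\lambda(v^{+4N}):v\in\mathcal V,\ \lambda>0\}$. Each $v\in\mathcal V$ is within $4N$ of $v^{+4N}\in\mathcal K$.

Conversely, let $z=\lambda(v^{+4N})\in\mathcal K$ and $\Lambda=\max(1,\lambda)$. The first line of (1) gives $\Lambda(v^{+4N})\in\mathcal V$. The second line, with factor $\lambda/\Lambda$, then gives $z^{+4N}\in\mathcal V$. This point is within $4N$ of $z$.

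(2) Suppose $\alpha^*(\beta)<\infty$ for some $\beta>4N$. By the first line of (1),

$$\alpha^*\big(\lambda(\beta-4N)\big)\le\lambda\big(\alpha^*(\beta)+4N\big)\qquad\text{for all }\lambda\ge1 .$$

So $\alpha^*$ is finite everywhere, and $\rho=\limsup_{b\to\infty}\alpha^*(b)/b$ is finite. The displayed inequality now applies to every $\beta>4N$. Letting $\lambda\to\infty$ yields

$$\alpha^*(\beta)\ge\rho(\beta-4N)-4N,$$

which is trivial for $\beta\le4N$.

For the upper bound, fix $\beta\ge0$ and let $b\ge\beta+4N$. Apply the second line of (1) to $(\alpha^*(b),b)$ with $\lambda=(\beta+4N)/b$. This gives

$$\alpha^*(\beta)\le(\beta+4N)\,\frac{\alpha^*(b)}b+4N .$$

Letting $b\to\infty$ yields $\alpha^*(\beta)\le\rho(\beta+4N)+4N$. ∎

**Proof of Theorem 3.** For $0<\eta\le1$, choose $X_\eta\subseteq X$ of size $O(\eta^{-n})$ and a map $\pi:X\to X_\eta$ with $\|\pi(x)-x\|\le\eta$.

Define a finite-state plant $Q_{\varepsilon,\eta}$ with states $X_\eta$ and initial state $\pi(x_0)$. In state $z$, the environment chooses $d\in D$ and $\tilde x\in X$ with $\|\tilde x-z\|\le\varepsilon+\eta$. Formally, the disturbance set is $X\times D$, and an inadmissible $\tilde x$ is replaced by $z$. The observation is $h(\tilde x,d)$, the letter is $\ell(\tilde x,d,u)$, and the next state is $\pi(f(\tilde x,d,u))$. This plant is fully observed if the original is.

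By the triangle inequality, every sequence $(\tilde x_t,d_t,u_t)$ allowed at level $\varepsilon$ is allowed in $Q_{\varepsilon,\eta}$. Likewise, every sequence allowed in $Q_{\varepsilon,\eta}$ is allowed at level $\varepsilon+2\eta$. Observations and letters depend only on this sequence. So the front of $Q_{\varepsilon,\eta}$ lies between $\alpha^*_\varepsilon$ and $\alpha^*_{\varepsilon+2\eta}$.

Define $\rho(\varepsilon)=\limsup_{\beta\to\infty}\alpha^*_\varepsilon(\beta)/\beta$, a nondecreasing function. Suppose $0<\varepsilon-2\eta$ and $\varepsilon+2\eta<\varepsilon_*$. Let $\alpha^-$ and $\alpha^+$ be the fronts of $Q_{\varepsilon-2\eta,\eta}$ and $Q_{\varepsilon,\eta}$. Then

$$\alpha^*_{\varepsilon-2\eta}\le\alpha^-\le\alpha^*_\varepsilon\le\alpha^+\le\alpha^*_{\varepsilon+2\eta}<\infty .$$

Theorem 2 gives $\alpha^\pm$ finite rates $\rho^\pm$, with

$$\rho(\varepsilon-2\eta)\le\rho^-\le\rho(\varepsilon)\le\rho^+\le\rho(\varepsilon+2\eta).$$

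In particular, $\rho$ is finite on $(0,\varepsilon_*)$. Let $N_\eta$ be the larger of the constants of the two finite-state plants. We obtain

$$|\alpha^*_\varepsilon(\beta)-\rho(\varepsilon)\beta|\le\big(\rho(\varepsilon+2\eta)-\rho(\varepsilon-2\eta)\big)\beta+4N_\eta\big(1+\rho(\varepsilon+2\eta)\big).\tag{2}$$

A monotone function is continuous outside a countable set. At a point of continuity, divide (2) by $\beta$, let $\beta\to\infty$, and then let $\eta\to0$. This proves the first claim.

A monotone function is also differentiable almost everywhere. At such a point, under full observation, the right side of (2) is $O(\eta\beta+\eta^{-n})$. Taking $\eta=\beta^{-1/(n+1)}$ proves the second claim.

If $\rho$ is constant near $\varepsilon$, one fixed small $\eta$ makes the first term of (2) vanish. This proves the third claim. ∎

**Proof of Theorem 4.** Fix $m$ as in Lemma 5. It suffices to treat integers $\alpha$ and $\beta>m$. Put $b=\beta-m$.

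*Lower bounds.* Given a controller for $(\alpha,\beta)$, take the run from Lemma 5(1). Let $E_i$ be the set of times $t$ such that $p_i$ holds throughout $[t,t+\beta)$. If $E_i$ meets $(t-b,t]$, then $p_i$ holds throughout $[t,t+m)$. Hence, for every time $t$,

$$\{i:E_i\cap(t-b,t]\ne\emptyset\}\in\Delta .\tag{3}$$

For $\psi_{\rm long}$, put $P=\alpha+\beta$. Once $\mathit{res}$ holds permanently, each $E_i$ is infinite and its consecutive elements differ by at most $P$. Indeed, if $t\in E_i$ and $t+1\notin E_i$, then $p_i$ fails at $t+\beta$ and recovers durably by $t+P$.

Move the time origin far enough forward that each $E_i$ has consecutive elements $s_i^-<0\le s_i$ with $s_i-s_i^-\le P$. Then $s_i<P$. Place the arcs $[s_i,s_i+b)$ on a circle of circumference $P$.

Suppose arc $i$ contains the integer $t\in[0,P)$. Either $s_i\in(t-b,t]$, or the arc wraps around and $s_i-P>t-b$. In the second case,

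$$t-b<s_i-P\le s_i^-<0\le t .$$

So $E_i$ meets $(t-b,t]$ in both cases. By (3), the arcs through $t$ form a sustainable set. All endpoints are integers, so the same holds at every point of the circle. Thus $P/b\ge\chi_c(\Delta)$, which gives

$$\alpha\ge(\chi_c(\Delta)-1)\beta-m\,\chi_c(\Delta).$$

For $\psi_{\rm start}$, every $p_i$ fails at time $0$, so $E_i$ contains some $s_i\le\alpha$. Group the indices by the value of $\lfloor s_i/b\rfloor$. By (3), each group is sustainable. Hence $\chi(\Delta)\le\alpha/b+1$, that is, $\alpha\ge(\chi(\Delta)-1)(\beta-m)$.

*Upper bounds.* For $\psi_{\rm long}$, scale an optimal arrangement from Lemma 4 to circumference $P=\lceil\chi_c(\Delta)(\beta+m)\rceil$. Let $J_t$ be the set of arcs containing $t\bmod P$. Each arc covers at least $\beta+m$ consecutive integers per period.

By Lemma 5(2), a safe controller eventually keeps $x_t\in S_i$ during a fixed window of $\beta$ steps in every period. Raise flag $i$ exactly in this window. From then on, every violation of $p_i$ lasts $P-\beta=(\chi_c(\Delta)-1)\beta+O(1)$ steps and is followed by $\beta$ steps of satisfaction.

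For $\psi_{\rm start}$, partition the requirements into $\chi(\Delta)$ sustainable sets. Schedule them cyclically for $\beta+m$ steps each, and apply Lemma 5(2). Raise the flags of each set during the last $\beta$ steps of its turn. Every violation, including the initial one, lasts at most $(\chi(\Delta)-1)(\beta+m)+m$ steps and is followed by $\beta$ steps of satisfaction. ∎

## C Proof of Corollaries

**Proof of Corollary 1.** We use two known facts. LTL realizability on a finite plant is decidable, also under partial observation [13,16]. For a fixed LTL formula and full observation, it is decidable in time polynomial in the plant: the product with a fixed deterministic parity automaton is a parity game with a fixed number of priorities.

(1) For integer $(\alpha,\beta)$, the template unfolds into LTL, so membership in $\mathcal V$ is decidable. Fix $\beta=4N+1$ and unfold the operators $\mathbf G_{[0,\beta)}$. This leaves a template in $\alpha$ alone, with a computable constant $N'$. Theorem 1 with small $\lambda$ shows that if this template is realizable for some $\alpha$, it is realizable for $\alpha=4N'$. One membership test therefore decides the alternative.

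In the second alternative, each $\alpha^*(\beta)$ can be found by search. For $\beta>4N$, Theorem 2 gives

$$\frac{\alpha^*(\beta)-4N}{\beta+4N}\le\rho\le\frac{\alpha^*(\beta)+4N}{\beta-4N},$$

and both bounds converge to $\rho$.

(2) Put $L=\max(N,T/q)$. Ask whether a partitioning controller can enforce $\psi_L$ with blocks of length at least $N-1$. If $\psi$ is realizable, the answer is yes, by Lemma 1 with the partition $\lceil jL\rceil$. If the answer is yes, then $\psi^{1,4L}$ is realizable, by Lemmas 3 and 1.

To decide the question, let the controller mark the last step of each block by a new proposition $\mathit{end}$. Enforce the minimum block length by a counter with $N$ values, and require $\mathbf{GF}\,\mathit{end}$. Each set $M$ in $\psi_L$ contains either all or none of the integers above $q+2$. By counting occurrences of $\mathit{end}$, we can therefore write $\psi_L$ as an LTL formula whose size is bounded in terms of $s$ and $q$. The enlarged plant has $O(N|X|)$ states, so the resulting game is solvable in polynomial time. ∎
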